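\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\mle}{\hat\mu_{\mathrm{ML}}}
\newcommand{\midr}{\hat\mu_{\mathrm{mid}}}
\newcommand{\neff}{n^{\mathrm{eff}}}
\newcommand{\gr}{\Lambda^{\mathrm{g}}}
\newcommand{\br}{\Lambda^{\mathrm{b}}}
\newcommand{\loss}{\mathcal{L}}

\title{Sharp limits on tree-free estimation of the mean under an
Ornstein-Uhlenbeck diffusion on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
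\maketitle

\begin{abstract}
The stationary Ornstein-Uhlenbeck process on an ultrametric tree is a standard
model for a continuous trait measured in related species. An\'e, Ho and Roch
studied how fast its mean can be estimated when the tree is known, and gave a
tree sequence on which the sample mean is inconsistent although the maximum
likelihood estimator (MLE) is consistent. We determine how well \emph{any}
estimator can do without the tree, in the worst case. Let $\gamma$ be the
stationary variance, and consider all trees with $n$ tips on which the MLE has
variance at most $\gamma/m$. If $n/m\to\infty$, the minimax mean squared error
of tree-free estimation over this class is
$(1+o(1))\,\gamma\log(n/m)/\log n$, and the midrange of the data attains it.
If $m/n$ stays away from $0$ and $1$, the minimax error has order
$\gamma/\log n$, although the MLE is $\sqrt n$-consistent. Over tree sequences
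with growth $\Lambda\in(0,\infty)$ and branching number at least
$\Lambda'\le\Lambda$, the limiting minimax error is
$\gamma(1-\Lambda'/\Lambda)$, whatever the selection strength. We also
characterize the lower bounds on lineage counts that permit uniformly
consistent tree-free estimation. Our impossibility results come from a random
tree in which clades of many ages and sizes conceal the informative tips.

\paragraph{Keywords}
Ornstein-Uhlenbeck, phylogenetics, tree-free estimation, minimax lower bound,
effective sample size, midrange.
\end{abstract}

\section{Introduction}

Trait values of related species are dependent, so a sample of $n$ species may
carry far less information than $n$ independent measurements. A common model
for this dependence lets the trait follow an Ornstein-Uhlenbeck (OU) process
along the phylogeny, with optimum $\mu$, selection strength $\alpha$ and
stationary variance $\gamma$. Only the tips are observed. Ho and An\'e
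\cite{HoAne} showed that $\mu$ has no consistent estimator on ultrametric trees
of bounded height. For unbounded height, An\'e, Ho and Roch \cite{AHR}
characterized the consistency of the maximum likelihood estimator (MLE). They
also found a phase transition in its convergence rate when the growth of the
tree crosses $2\alpha$.

The MLE needs the tree to weight the tips. The results of \cite{AHR} leave
open how much this knowledge matters. Their proof of $\sqrt n$-consistency
under a uniform growth condition uses the sample mean, which ignores the tree.
Their Example~7, on the other hand, is a caterpillar on which the MLE is
consistent and the sample mean is not. That example excludes one estimator
only. A large young clade produces a visible cluster of trait values, and a
nonlinear estimator might detect such clusters and discount them. We ask how
much of the theory in \cite{AHR} can be recovered by the best estimator that
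does not know the tree.

\paragraph{Main results}
Say that a tree has effective sample size $\neff$ if the MLE has variance
$\gamma/\neff$. Over ultrametric trees with $n$ tips and $\neff\ge m$, we prove
that the smallest worst-case mean squared error of a tree-free estimator is
\[
(1+o(1))\;\gamma\,\frac{\log(n/m)}{\log n}
\qquad\text{when } n/m\to\infty .
\]
The formula gives the correct order when $m/n$ stays away from $0$ and $1$. In
particular, the guarantee $\neff\ge0.99\,n$ yields an error of order $1/n$ with
the tree and $1/\log n$ without it. The lower bound holds even if $\alpha$,
$\gamma$ and $m$ are known. The upper bound is attained by the \emph{midrange},
the average of the largest and smallest observations, which uses none of them.

We obtain two further results in the setting of \cite{AHR}. The MLE is
consistent exactly when the number of lineages at each fixed age tends to
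infinity. We show that a lower bound on these numbers permits uniformly
consistent tree-free estimation exactly when it is $n^{1-o(1)}$ at each fixed
age. Next, over sequences with growth $\Lambda\in(0,\infty)$ and branching
number at least $\Lambda'\le\Lambda$, the limiting minimax error is
$\gamma(1-\Lambda'/\Lambda)$. The critical value $2\alpha$ plays no role. The
results are stated in Section~\ref{sec:def} and proved in
Sections~\ref{sec:upper} and~\ref{sec:lower}.

\paragraph{Related work}
Tree-free estimation has mostly been studied under a probability model for the
tree. Bartoszek and Sagitov \cite{BS} analyzed the sample mean on Yule trees,
Adamczak and Mi{\l}o\'s \cite{AM} proved limit theorems for branching OU
systems, and Crawford and Suchard \cite{CS} estimated evolutionary rates on
unresolved Yule trees. Our classes of trees are defined instead by the
deterministic quantities used in \cite{AHR}. The closest result we know for
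such classes is the caterpillar example above.

Logarithmic rates also occur in the estimation of a Gaussian null distribution
when a fraction of the observations have shifted means; see Cai and Jin
\cite{CaiJin} and Kotekal and Gao \cite{KG}. Their lower bounds choose the
distribution of the shifts. We do not have that freedom: every tip has law
$\normal(\mu,\gamma)$, and the tree must be chosen before the ancestral states
are drawn. Our use of duality to produce indistinguishable mixtures follows an
established idea, found for instance in \cite{LNS,PW}. The new ingredients are
the random tree of Section~\ref{sec:construction} and the heat equation
estimates of Section~\ref{sec:heat}.

Our upper bounds use the principle that a Gaussian maximum with nearly the
largest possible mean has small variance; see Chatterjee \cite{Chatterjee} and
Ding, Eldan and Zhai \cite{DEZ}. The sharp form we need is a direct
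consequence of a convexity theorem of Chen \cite{Chen}, and we claim no novelty
for it.

\section{Definitions and statements of results}
\label{sec:def}

\subsection{Model}

All trees are finite, rooted and ultrametric, with positive branch lengths and
leaves labeled $1,\dots,n$. Multifurcations are allowed. The \emph{age} of a
point of $\tree$ is its distance to the leaves below it, and the height $T$ is
the age of the root. For $0\le s\le T$, let $\nu_\tree(s)$ be the number of
points of age $s$, that is, the number of lineages at that age.

The trait follows $dY_t=-\alpha(Y_t-\mu)\,dt+\sqrt{2\alpha\gamma}\,dB_t$ along
the branches, with independent noise on different branches and with root value
$\normal(\mu,\gamma)$. The vector of leaf values is therefore
\[
\mathbf Y\sim\normal(\mu\one,\gamma\mathbf V),\qquad V_{ij}=e^{-2\alpha t(i,j)},
\]
where $t(i,j)$ is the age of the most recent common ancestor of $i$ and $j$.
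The parameters $\alpha,\gamma>0$ are fixed throughout. We write $Z$ for a
standard normal variable.

\paragraph{Estimators}
Given $\tree$ and $\alpha$, the MLE of $\mu$ is
$\mle=\one'\mathbf V^{-1}\mathbf Y/\one'\mathbf V^{-1}\one$. Its variance is
$\gamma/\neff(\tree)$, where
\[
\neff(\tree)=\one'\mathbf V^{-1}\one\in[1,n]
\]
is the effective sample size in the sense of An\'e \cite{Ane}.

A \emph{tree-free estimator} for a class of trees is a measurable function
$\hat\mu:\R^n\to\R$. It may depend on the class and on $\alpha$ and $\gamma$,
but not on which tree of the class produced the data. Examples are the sample
mean $\overline Y$ and the midrange
\[
\midr=\tfrac12\Big(\max_i Y_i+\min_i Y_i\Big).
\]

\begin{definition}[Minimax risk]
For real $m\in[1,n)$, let $\mathcal T(n,m)$ be the set of trees with $n$ leaves
and $\neff\ge m$. Let
\[
R(n,m)=\inf_{\hat\mu}\ \sup_{\tree\in\mathcal T(n,m)}\ \sup_{\mu\in\R}\
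\E_{\tree,\mu}(\hat\mu-\mu)^2 ,
\]
with the infimum over tree-free estimators. Let $R_{\mathrm{mid}}(n,m)$ be the
double supremum for $\hat\mu=\midr$.
\end{definition}

\subsection{Asymptotic setting}

As in \cite{AHR}, a \emph{tree sequence} $(\tree_k)_k$ has leaf counts $n_k$
and heights $T_k$ that are nondecreasing and tend to infinity. We use two of
their notions. A cutset is a set of points meeting every path from the root to
a leaf.

\begin{definition}[Growth and branching number]
The growth of a tree sequence is $\gr=\lim_k T_k^{-1}\log n_k$, when the limit
exists. Its branching number is
\[
\br=\sup\Big\{\lambda\ge0:\ \inf_{k}\inf_{\pi}\sum_{x\in\pi}e^{-\lambda|x|}>0\Big\},
\]
where $\pi$ ranges over the cutsets of $\tree_k$ and $|x|$ is the distance from
the root to $x$.
\end{definition}

\noindent We always have $\br\le\gr$. The following example suggests the value
of $R(n,m)$.

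\begin{example}[A star and one clade]
\label{ex:toy}
Attach $m+1$ leaves directly to a very old root, so that $\neff\ge m$. Let the
other leaves form a star-shaped clade with pairwise correlation $q$. Their
values are independent $\normal(\xi,\gamma(1-q))$ variables, given a common
center $\xi\sim\normal(\mu,\gamma q)$. The sample mean has variance at least
$\gamma q(1-(m+1)/n)^2$, and $q$ can be close to $1$.

Heuristically, the clade covers an interval of half-width
$\sqrt{2\gamma(1-q)\log n}$, and the $m+1$ informative leaves cover one of
half-width $\sqrt{2\gamma\log m}$. The first is wider when
$q<\log(n/m)/\log n$. If the informative values were then invisible, we could
learn only $\xi$ and would incur error $\gamma q$. One clade does not make them
invisible in general, since a mixture of two Gaussians can be resolved. The
main work of this paper is to build a clade that does.
\end{example}

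\subsection{Statement of results}

\paragraph{Consistency}
For a tree sequence $(\tree_k)_k$, let $\mathcal D_k$ be the set of trees
$\tree$ with $n_k$ leaves, height $T_k$, and
$\nu_\tree(s)\ge\nu_{\tree_k}(s)$ for all $s\le T_k$. By
\cite[Theorem~1]{AHR}, the MLE is consistent uniformly over $\mathcal D_k$ if
and only if $\nu_{\tree_k}(s)\to\infty$ for every $s>0$. The tree-free
criterion is much more demanding.

\begin{thm}[Tree-free consistency]
\label{thm:consistency}
For any tree sequence the following are equivalent.
\begin{enumerate}
\item For every $s>0$, $\ \log\nu_{\tree_k}(s)/\log n_k\to1$.
\item The mean squared error of $\midr$ tends to $0$, uniformly over
$\tree\in\mathcal D_k$ and $\mu\in\R$.
\item Some sequence of tree-free estimators converges to $\mu$ in probability,
uniformly over $\tree\in\mathcal D_k$ and $\mu\in\R$.
\end{enumerate}
\end{thm}

\paragraph{Convergence rates}
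Our main result is the following. Recall that the MLE has variance at most
$\gamma/m$ on all of $\mathcal T(n,m)$.

\begin{thm}[Tree-free minimax risk]
\label{thm:minimax}
Let $n\to\infty$ and $m=m_n\in[1,n)$.
\begin{enumerate}
\item If $n/m\to\infty$, then $R(n,m)$ and $R_{\mathrm{mid}}(n,m)$ are both
\[
(1+o(1))\;\gamma\,\frac{\log(n/m)}{\log n}.
\]
\item If $\epsilon\le m/n\le1-\epsilon$ for a fixed $\epsilon>0$, then both are
$\Theta(\gamma/\log n)$. Moreover there is $c=c(\epsilon)>0$ such that, for
large $n$, every tree-free estimator satisfies
\[
\sup_{\tree\in\mathcal T(n,m)}\sup_\mu\
\P_{\tree,\mu}\Big[|\hat\mu-\mu|\ge c\sqrt{\gamma/\log n}\Big]\ge\tfrac14 .
\]
\end{enumerate}
Both statements remain true if only binary trees are allowed.
\end{thm}

\noindent When $0<\br\le\gr<\infty$, the variance of the MLE decays as a power
of $n_k$ or faster \cite[Proposition~3]{AHR}. The next theorem gives what these
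two numbers guarantee without the tree.

\begin{thm}[Growth and branching number]
\label{thm:growth}
Let $0<\Lambda<\infty$ and $0\le\Lambda'\le\Lambda$. Let
$\hat\mu_n:\R^n\to\R$, $n\ge1$, be arbitrary estimators.
\begin{enumerate}
\item On every tree sequence with $\gr=\Lambda$ and $\br\ge\Lambda'$,
\[
\limsup_k\ \E_{\tree_k,\mu}(\midr-\mu)^2\le\gamma\,(1-\Lambda'/\Lambda).
\]
\item There is a tree sequence with $\gr=\Lambda$ and $\br\ge\Lambda'$ on which
\[
\liminf_k\ \sup_\mu\ \E_{\tree_k,\mu}(\hat\mu_{n_k}-\mu)^2\ge\gamma\,(1-\Lambda'/\Lambda).
\]
\item For any positive numbers $\delta_n\to0$, there is a tree sequence with
$\br=\gr=\Lambda$ on which
$\sup_\mu\E_{\tree_k,\mu}(\hat\mu_{n_k}-\mu)^2\ge\gamma\delta_{n_k}$ for all
large $k$.
\end{enumerate}
\end{thm}

\noindent Part 3 separates the two subcritical conditions of
\cite[Theorem~3]{AHR}. Under their uniform growth condition, the sample mean
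has variance $O(1/n_k)$. Under their other condition, $0<\br=\gr<2\alpha$, the
MLE has variance $n_k^{-1+o(1)}$, but no convergence rate at all can be
guaranteed without the tree.

\subsection{Special cases}

\begin{example}[Caterpillar sequence]
In \cite[Example~7]{AHR}, half of the leaves branch off a common spine at age
$1$, and the others branch off at ages $1,2,3,\dots$. The correlations between
pairs of leaves of the second kind have sum at most
$\sum_j je^{-2\alpha j}<\infty$. Their average has variance $O(1/n)$, so
$\neff=\Omega(n)$. By Theorem~\ref{thm:minimax}, the midrange has mean squared
error $O(1/\log n)$. Thus this example, where $\overline Y$ is inconsistent,
does admit a consistent tree-free estimator.
\end{example}

\begin{example}[Polynomial effective sample size]
For $m=n^\kappa$ with $0<\kappa<1$, the MLE has variance at most
$\gamma n^{-\kappa}$ on $\mathcal T(n,m)$, whereas $R(n,m)\to\gamma(1-\kappa)$.
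In the worst case, the whole sample is then worth $1/(1-\kappa)$ independent
observations.
\end{example}

\section{Application to the design of comparative studies}

Our results measure what is gained by reconstructing the phylogeny. Suppose
that a study aims at mean squared error $\gamma\delta$ with $\delta$ small, and
that the sampling scheme guarantees $\neff\ge n/2$. With the tree and $\alpha$,
about $2/\delta$ species suffice. With the guarantee alone,
Theorem~\ref{thm:minimax} shows that $\exp(\Theta(1/\delta))$ species are
needed.

Coarse information can remove this gap, provided that it says \emph{which} tips
are distantly related. The average of one tip from each of $\nu$ distinct
lineages of age $s$ has variance at most $\gamma(e^{-2\alpha s}+1/\nu)$
\cite[Proposition~5]{AHR}. By Theorem~\ref{thm:consistency}, knowing only that
such lineages exist is much weaker.

These are worst-case conclusions. If the tree can be assumed to come from a
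Yule process, the sample mean converges at a polynomial rate \cite{BS}, and our
results give no reason to replace it by the midrange.

\section{Proofs of the upper bounds}
\label{sec:upper}

By scaling we take $\gamma=1$ in all proofs. In this section we also take
$\mu=0$ and $n\ge2$, and we let $M=\max_iY_i$. Since $-\min_iY_i$ has the same
law as $M$, the midrange is unbiased and
\begin{equation}\label{eq:mid}
\E\,\midr^{\,2}\le\var[M].
\end{equation}

\subsection{Bounding the variance of the maximum}

We use the following result \cite[Theorem~1]{Chen}. Let $F$ be a convex
function of a standard Gaussian vector, with $\E e^{\lambda F}<\infty$ for all
$\lambda>0$. Then $\lambda\mapsto\lambda^{-1}\log\E e^{\lambda F}$, given the
value $\E F$ at $0$, is convex on $\R$.

\begin{lemma}[Variance of the maximum]
For every $\lambda>0$,
\begin{equation}\label{eq:mgf}
\var[M]\le\frac{2}{\lambda^2}\Big(\log\E e^{\lambda M}-\lambda\,\E M\Big).
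\end{equation}
In particular,
\begin{equation}\label{eq:varmax}
\var[M]\le1-\frac{(\E M)^2}{2\log n}.
\end{equation}
\end{lemma}
\begin{proof}
Take $F=M$. The function in Chen's theorem has derivative $\var[M]/2$ at $0$
and lies above its tangent there, which is \eqref{eq:mgf}. For
\eqref{eq:varmax}, note that $\E M>0$, use
$\E e^{\lambda M}\le ne^{\lambda^2/2}$, and take $\lambda=2\log n/\E M$.
\end{proof}

Let $\overline\Phi(x)=\P[Z>x]$. For $r>2$ define $x_r>0$ by
$\overline\Phi(x_r)=1/r$. Then $x_r\le\sqrt{2\log r}$, and
$x_r\sim\sqrt{2\log r}$ as $r\to\infty$. The normal hazard rate at $x$ is at
least $x$, so
\begin{equation}\label{eq:hazard}
\overline\Phi(x)/\overline\Phi(y)\le e^{-(x^2-y^2)/2},\qquad 0\le y\le x.
\end{equation}

\begin{lemma}[Effective sample size and the maximum]
\label{lem:mean}
If $\neff\ge m>2$, then $\E M\ge x_m-4/x_m$.
\end{lemma}
\begin{proof}
The MLE weights $\theta=\mathbf V^{-1}\one/\neff$ are positive. Indeed,
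$\mathbf V$ is built from positive $1\times1$ matrices by repeating the
operation $A=c\one\one'+\mathrm{diag}(A_1,\dots,A_d)$ with $c\ge0$. By the
Sherman-Morrison formula, $A^{-1}\one$ is a positive multiple of the
concatenation of the vectors $A_j^{-1}\one$.

Fix $x$, and let $p=\overline\Phi(x)$ and $S=\sum_i\theta_i1_{\{Y_i>x\}}$. By
Hermite expansion, the covariance of the $i$th and $j$th indicators is
$\sum_{k\ge1}c_k^2V_{ij}^k$, where $\sum_{k\ge1}c_k^2=p(1-p)$. As
$0\le V_{ij}\le1$, this is at most $pV_{ij}$. Hence $\E S=p$ and
$\var[S]\le p\,\theta'\mathbf V\theta\le p/m$. Chebyshev's inequality gives
\[
\P[M\le x]=\P[S=0]\le\frac1{m\overline\Phi(x)} .
\]
For $0\le x\le x_m$ the right side is at most $e^{-x_m(x_m-x)/2}$ by
\eqref{eq:hazard}. Its integral over $[0,x_m]$ is at most $2/x_m$. Also
\[
\E(-M)_+\le\E\big[|Y_1|1_{\{M\le0\}}\big]\le\sqrt{2/m}\le2/x_m .
\]
Adding the two bounds gives $\E(x_m-M)_+\le4/x_m$.
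\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:consistency}--\ref{thm:growth}}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
Let $\ell=\log(n/m)$. Passing to subsequences, we may assume that
$\log m/\log n\to\kappa\in[0,1]$. If $\kappa<1$, then \eqref{eq:varmax} and
Lemma~\ref{lem:mean} give
$\var[M]\le1-\kappa+o(1)=(1+o(1))\ell/\log n$, uniformly on $\mathcal T(n,m)$.
(The lemma is not needed when $\kappa=0$.)

Suppose $\kappa=1$, so that $x_m\sim x_n\sim\sqrt{2\log n}$. By
\eqref{eq:hazard}, $x_n-x_m\le\ell/x_m$, and hence
$x_n-\E M\le(\ell+4)/x_m$. A union bound and \eqref{eq:hazard} give
$\P[M>x_n+t]\le e^{-x_nt}$ for $t\ge0$. Fix $\eta\in(0,1)$ and take
$\lambda=(1-\eta)x_n$. Then $\E e^{\lambda(M-x_n)}\le1/\eta$, and
\eqref{eq:mgf} yields
\[
\var[M]\le\frac{1+o(1)}{\log n}
\left(\frac{\ell+4}{1-\eta}+\frac{\log(1/\eta)}{(1-\eta)^2}\right).
\]
This is $O(1/\log n)$ for bounded $\ell$. If $\ell\to\infty$, we let
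$\eta\to0$ after $n\to\infty$. In both cases \eqref{eq:mid} finishes the proof.
\end{proof}

\begin{proof}[Proof of $1\Rightarrow2\Rightarrow3$ in
Theorem~\ref{thm:consistency} and of part 1 of Theorem~\ref{thm:growth}]
Choose one leaf below each point of age $s$. These $\nu_\tree(s)$ leaves have
pairwise correlations at most $e^{-2\alpha s}$. Slepian's comparison with an
equicorrelated vector gives
\[
\E M\ge\sqrt{1-e^{-2\alpha s}}\ \E\max_{i\le\nu_\tree(s)}Z_i ,
\]
with $Z_i$ independent standard normals. Suppose that
$\liminf_k\log\nu_{\tree_k}(s)/\log n_k\ge\kappa$ for every $s$. By
\eqref{eq:varmax}, and then letting $s\to\infty$,
\[
\limsup_k\sup_{\tree\in\mathcal D_k}\var_\tree[M]\le1-\kappa .
\]
With $\kappa=1$ this proves $1\Rightarrow2$, and $2\Rightarrow3$ is Chebyshev's
inequality. For Theorem~\ref{thm:growth}, the points of age $s$ form a cutset.
So for $0\le\lambda<\br$ there is $c>0$ with
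$\nu_{\tree_k}(s)\ge ce^{\lambda(T_k-s)}$ whenever $T_k\ge s$. We may therefore
take $\kappa=\Lambda'/\Lambda$.
\end{proof}

\section{Proofs of the lower bounds}
\label{sec:lower}

All lower bounds come from one family of trees. Let $\mathcal S(n,m,T,s)$ be
the set of trees with $n$ leaves and height $T$ in which at least $m+1$ leaves
are children of the root and every internal node is older than $s$.

A \emph{loss} is a nondecreasing function $\loss:[0,\infty)\to[0,1]$. We say
that classes $\mathcal S_n$ \emph{hide variance} $q=q_n$ if, for every loss,
\[
\liminf_n\ \inf_{\hat\mu}\sup_{\tree\in\mathcal S_n}\sup_\mu\
\E_{\tree,\mu}\,\loss\big(|\hat\mu-\mu|/\sqrt q\big)\ \ge\ \E\,\loss(|Z|).
\]
Taking $\loss(x)=\min(x^2/A^2,1)$ and letting $A\to\infty$, we see that the
minimax mean squared error over $\mathcal S_n$ is then at least $(1-o(1))q$.

\begin{prop}[Hiding the informative leaves]
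\label{prop:hide}
Consider any sequence of triples $(n,m,T)$ with $n\to\infty$ and $m\ge1$.
\begin{enumerate}
\item Fix $s\ge0$, $\kappa\in[0,1)$ and $0<q<(1-\kappa)e^{-2\alpha s}$. If
$m\le n^{\kappa+o(1)}$ and $T\to\infty$, then the classes $\mathcal S(n,m,T,s)$
hide variance $q$.
\item Fix $a\in(0,1)$ and let $\ell=\log(n/m)$. If $\ell\to\infty$,
$\ell=o(\log n)$ and $e^{-2\alpha T}=o(1/\log n)$, then the classes
$\mathcal S(n,m,T,0)$ hide variance $a\ell/\log n$.
\item Fix $\epsilon\in(0,1)$. If $m\le(1-\epsilon)n$ and
$e^{-2\alpha T}=o(1/\log n)$, there is $c=c(\epsilon)>0$ such that
\[
\liminf_n\ \inf_{\hat\mu}\sup_{\tree\in\mathcal S(n,m,T,0)}\sup_\mu\
\P_{\tree,\mu}\big[|\hat\mu-\mu|\ge c/\sqrt{\log n}\,\big]>\tfrac14 .
\]
\end{enumerate}
\end{prop}

To prove this, we put subclades of random sizes inside the clade of
Example~\ref{ex:toy}. A shift of the informative leaves can then be offset by
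small changes in these sizes. We find the changes by duality, which reduces the
problem to a bound on solutions of the heat equation.

\subsection{A random tree}
\label{sec:construction}

Give a point of age $t$ the \emph{level} $e^{-2\alpha t}$. The root has level
$q_0=e^{-2\alpha T}$ and the leaves have level $1$. Since $V_{ij}$ is the level
of the most recent common ancestor, we may generate $\mathbf Y$ as follows. The
root gets a $\normal(\mu,q_0)$ value. Each edge adds an independent centered
Gaussian increment whose variance is the difference of its end levels. From now
on, values at internal nodes refer to this representation.

The construction has real parameters $g>0$ and $N\ge3$, levels
$q_0<q<q+v<1$, and an integer $D\ge2$. Let
\[
J=\lceil\log N\rceil,\qquad\Delta=v/J .
\]

\paragraph{Cells and types}
For each integer $r\ge1$, divide each of $[r-1,r)$ and $[-r,-r+1)$ into $Dr$
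equal intervals, called \emph{cells of rank $r$}. A \emph{type} is a pair
$(i,I)$, where $1\le i\le J$ and $I$ is a cell. If $I$ has rank $r$, set
\begin{equation}\label{eq:KW}
K(i,I)=\left\lceil\frac{D(i+r)}{\P[\sqrt i\,Z\in I]}\right\rceil,\qquad
W(i,I)=\frac{N}{2D(i+r)^4K(i,I)} .
\end{equation}
There are $2Dr$ cells of rank $r$, so
\begin{equation}\label{eq:budget}
\sum_{(i,I)}K(i,I)W(i,I)\le N\sum_{i,r\ge1}\frac r{(i+r)^4}
=\frac N2\big(\zeta(2)-\zeta(3)\big)<\frac N4 .
\end{equation}
Call a type \emph{active} if $W(i,I)\ge1$. By \eqref{eq:budget}, only finitely
many types are active.

\paragraph{The tree}
The random choices below are independent, except as stated.
\begin{enumerate}
\item Attach to the root a Poisson$(g)$ number of \emph{free leaves}, and one
node at level $q$, the \emph{hub}.
\item For each active type $(i,I)$, attach to the hub $K(i,I)$ nodes at level
$q+i\Delta$, called \emph{centers}. For a center $j$ of this type, write
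$i_j=i$ and $W_j=W(i,I)$.
\item For each center $j$, draw $w_j$ uniformly from $[0,W_j]$, and attach to
$j$ a Poisson$(w_j)$ number of leaves.
\item If there are fewer than $n$ leaves so far, attach \emph{filler leaves} to
the hub until there are $n$, and label all leaves in uniformly random order.
Otherwise declare an overflow.
\end{enumerate}
Deleting centers without leaves and suppressing nodes with one child does not
change the law of the leaf values. The tree is drawn independently of the
Gaussian increments, and its law does not involve $\mu$.

Let $\mathcal G$ be the event that there is no overflow and there are at least
$m+1$ free leaves. On $\mathcal G$ the tree belongs to $\mathcal S(n,m,T,s)$
whenever $q+v<e^{-2\alpha s}$. Given the $w_j$, the number of leaves before
step 4 is Poisson with mean at most $g+N/4$. By Chebyshev's inequality,
$\P[\mathcal G]\to1$ provided that
\begin{equation}\label{eq:good}
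\frac{g-m-1}{\sqrt g}\to\infty
\qquad\text{and}\qquad
\frac{n-g-N/4}{\sqrt n}\to\infty .
\end{equation}

\paragraph{The values}
Let $\xi$ be the value at the hub, $\xi+y$ the value at the root, and
$\xi+\sqrt\Delta\,u_j$ the value at center $j$. Then
\[
\xi\sim\normal(\mu,q),\qquad y\sim\normal(0,q-q_0),\qquad u_j\sim\normal(0,i_j).
\]
The $u_j$ are independent of each other and of $(\xi,y)$.

Let $\mathcal C$ be the event that, for every active type $(i,I)$, at least one
center $j$ of that type has $u_j\in I$. By the choice of $K(i,I)$,
\begin{equation}\label{eq:cover}
\P[\mathcal C^c]\le\sum_{i,r\ge1}2Dr\,e^{-D(i+r)}
=\frac{2De^{-2D}}{(1-e^{-D})^3}\le\frac1D .
\end{equation}

\subsection{Reduction to a single observation}

Let $\varphi$ be the density of $\normal(0,1-q_0)$ and $\varphi_j$ the density
of $\normal(\sqrt\Delta\,u_j,\,1-q-i_j\Delta)$. Given the $u_j$, define a
seminorm on $L^1(\R)$ by
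\[
\|G\|_*=\inf_{(a_j)}\Big\{\sum_j\frac{|a_j|}{W_j}
+\Big\|G-\sum_ja_j\varphi_j\Big\|_1\Big\},
\]
with the infimum over real coefficients. Let
$G_y=g\,[\varphi(\cdot-y)-\varphi]$.

\begin{lemma}[Coupling]
\label{lem:coupling}
Suppose that $q+v<e^{-2\alpha s}$. For every estimator $\hat\mu$ and every
loss,
\[
\sup_{\tree\in\mathcal S(n,m,T,s)}\sup_\mu\
\E_{\tree,\mu}\,\loss\big(|\hat\mu-\mu|/\sqrt q\big)
\ge\E\,\loss(|Z|)-\P[\mathcal G^c]-\E\min(1,\|G_y\|_*).
\]
\end{lemma}
\begin{proof}
Write the data from the random tree as $\xi\one+\mathbf X$, with
$\mathbf X=0$ in case of overflow. Given $\xi$, $y$, $(u_j)$ and $(w_j)$, the
values of the non-filler leaves relative to $\xi$ form a Poisson process with
intensity
\begin{equation}\label{eq:intensity}
g\,\varphi(\cdot-y)+\sum_jw_j\varphi_j .
\end{equation}
We obtain $\mathbf X$ from this point process by checking for overflow, adding
independent $\normal(0,1-q)$ points to reach $n$, and ordering the points at
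random. Define $\mathbf X^\circ$ in the same way, with the same $u_j$ and with
uniform weights $w_j^\circ$, but with $y$ replaced by $0$.

Condition on $\xi$, $y$ and $(u_j)$, and write $G_y=\sum_ja_j\varphi_j+G'$. The
intensity \eqref{eq:intensity} equals
\[
g\varphi+\sum_j(w_j+a_j)\varphi_j+G' .
\]
We can couple the weights so that $w_j^\circ=w_j+a_j$ for all $j$, except with
probability at most $\sum_j|a_j|/W_j$. When this succeeds, the two intensities
differ by $G'$. The Poisson processes can then be coupled to coincide, except
with probability at most $\|G'\|_1$. Optimizing over $(a_j)$ and averaging, the
total variation distance between the laws of $\xi\one+\mathbf X$ and
$\xi\one+\mathbf X^\circ$ is at most $\E\min(1,\|G_y\|_*)$, for every $\mu$.

Now $\mathbf X^\circ$ is independent of $\xi$, and its law does not depend on
$\mu$. So $\hat\mu(\xi\one+\mathbf X^\circ)$ is a randomized estimator based on
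the single observation $\xi\sim\normal(\mu,q)$. The supremum over $\mu$ of its
risk is at least $\E\,\loss(|Z|)$. This is the classical minimax bound for a
normal mean, obtained from a Gaussian prior whose variance tends to infinity.
Finally, the risk of $\hat\mu(\xi\one+\mathbf X)$ is at most $\P[\mathcal G^c]$
plus the supremum in the statement.
\end{proof}

Write $P_tf(x)=\E f(x+\sqrt t\,Z)$ for the heat semigroup. Call a measurable
function $f$ \emph{admissible} if $|f|\le1$ and $|\int f\varphi_j|\le1/W_j$ for
every center $j$.

\begin{lemma}[Duality]
\label{lem:duality}
For each $y$ there is an admissible $f$ such that $F=P_{1-q_0}f$ satisfies
\[
\|G_y\|_*=g\,[F(y)-F(0)].
\]
\end{lemma}
\begin{proof}
By the Hahn-Banach theorem, some linear functional on $L^1(\R)$ is bounded in
absolute value by $\|\cdot\|_*$ and takes the value $\|G_y\|_*$ at $G_y$. Since
$\|\cdot\|_*\le\|\cdot\|_1$, it is integration against a function $f$ with
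$|f|\le1$. Since $\|\varphi_j\|_*\le1/W_j$, this $f$ is admissible.
\end{proof}

\subsection{Bounding admissible functions}
\label{sec:heat}

For an admissible $f$ and $1\le i\le J$, let
\[
U_i(u)=(P_{1-q-i\Delta}f)(\sqrt\Delta\,u).
\]
These functions satisfy
\begin{equation}\label{eq:U}
|U_i|\le1,\qquad U_i=P_1U_{i+1}\ \ (i<J),\qquad |U_{i_j}(u_j)|\le1/W_j .
\end{equation}
With $\tau=(q-q_0)/\Delta$, the function $F$ of Lemma~\ref{lem:duality} is
\begin{equation}\label{eq:F}
F(y)=(P_{\tau+i}U_i)(y/\sqrt\Delta),\qquad1\le i\le J.
\end{equation}
We first extend the bound at the points $u_j$ to the whole line. Let
\[
H_i(u)=(i+|u|)^7e^{u^2/(2i)} .
\]

\begin{lemma}[From the centers to the line]
\label{lem:envelope}
There are universal constants $C_0$ and $D_0$ such that, if $D\ge D_0$ and
$\mathcal C$ holds, every admissible $f$ satisfies
\[
|U_i(u)|\le\frac{C_0D^3}{N}H_i(u)+D^{-(J-i)},\qquad1\le i\le J,\ u\in\R .
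\]
\end{lemma}
\begin{proof}
The constants $C_1,C_2,C_3$ below are universal. Let $u$ and $x$ lie in a cell
$I$ of rank $r$. Then $|u-x|\le1/(Dr)$, $|u^2-x^2|\le2$ and
$|x|\le r\le1+|u|$. It follows that
\[
H_i(x)\le2^7e\,H_i(u),\qquad
\P[\sqrt i\,Z\in I]\ge\frac{e^{-u^2/(2i)}}{eDr\sqrt{2\pi i}} .
\]
By \eqref{eq:KW} and $i+r\le2(i+|u|)$,
\begin{equation}\label{eq:invW}
\frac1{W(i,I)}\le\frac{4D^2(i+r)^5}{N\,\P[\sqrt i\,Z\in I]}
\le\frac{C_1D^3}{N}H_i(u).
\end{equation}
Next let $Z'=x/i+\sqrt{1+1/i}\,Z$. Completing the square gives
\begin{align}
\E\big[|Z|H_{i+1}(x+Z)\big]
&=\sqrt{1+1/i}\;e^{x^2/(2i)}\,\E\big[|Z'|(i+1+|x+Z'|)^7\big]\nonumber\\
&\le C_2(1+|x|)H_i(x)\ \le\ C_3\,r\,H_i(u).\label{eq:square}
\end{align}
Here we used $|Z'|\le(1+|x|)(1+2|Z|)$ and $i+1+|x+Z'|\le2(i+|x|)(1+|Z|)$.

Take $C_0=2C_1$ and $D_0=\max(2,2C_3)$, and argue by downward induction on $i$.
The case $i=J$ follows from $|U_J|\le1$. Let $i<J$ and $u\in I$. If $(i,I)$ is
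not active, then $|U_i(u)|\le1<1/W(i,I)$, and \eqref{eq:invW} suffices. If it
is active, then $\mathcal C$ provides a center of this type with $u_j\in I$.
Gaussian integration by parts gives $U_i'(x)=\E[Z\,U_{i+1}(x+Z)]$. By the
induction hypothesis and \eqref{eq:square},
\[
\sup_{x\in I}|U_i'(x)|\le\frac{C_0D^3}{N}\,C_3\,r\,H_i(u)+D^{-(J-i-1)} .
\]
The cell has length $1/(Dr)$. By \eqref{eq:U} and \eqref{eq:invW},
\[
|U_i(u)|\le|U_i(u_j)|+\frac1{Dr}\sup_I|U_i'|
\le\Big(C_1+\frac{C_0C_3}{D}\Big)\frac{D^3}{N}H_i(u)+D^{-(J-i)} .
\]
The factor in parentheses is at most $C_0$.
\end{proof}

From now on fix $\eta\in(0,1/4]$ and an integer $D\ge\max(D_0,e^{1/\eta})$, and
assume $\log N\ge1/\eta$. Let
\[
h=\lfloor(1-\eta)J\rfloor\ge(1-2\eta)\log N,\qquad B=C_0D^3+1 .
\]
For $i\le h$ we have $D^{-(J-i)}\le e^{-J}\le1/N$. Since $H_i\ge1$, on
$\mathcal C$ every admissible $f$ satisfies
\begin{equation}\label{eq:envelope}
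|U_i(u)|\le\min\Big(1,\frac BNH_i(u)\Big),\qquad1\le i\le h .
\end{equation}

This will suffice for part 1 of Proposition~\ref{prop:hide}. When $n/m$ grows
slowly, we cannot afford the factor $h^7$ in $H_h$, while $H_1$ grows too fast
in $u$. The next lemma combines the bounds at different levels to avoid both
losses.

\begin{lemma}[Removing the logarithmic factors]
\label{lem:bootstrap}
Let $b_0=\sqrt{2/(1-2\eta)}$ and $b=b_0+\eta$. There is $C=C(\eta,D)$ such
that, on $\mathcal C$, every admissible $f$ satisfies
\[
|U_1(u)|\le\frac CN\,e^{b|u|},\qquad u\in\R .
\]
\end{lemma}
\begin{proof}
Note that $b\le3$. For $1\le i\le h$ and $0<\beta\le3$, let
\[
\psi_{i,\beta}(u)=\max_{|\lambda|\le\beta}\Big(\lambda u-\frac{\lambda^2i}2\Big)
=\begin{cases}u^2/(2i),&|u|\le\beta i,\\
\beta|u|-\beta^2i/2,&|u|>\beta i.\end{cases}
\]
Let $\mathsf A(i,\beta)$ be the assertion that
\[
|U_i(u)|\le\frac BN(4i)^7e^{\psi_{i,\beta}(u)}\quad\text{for all }u .
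\]
By \eqref{eq:envelope}, this inequality always holds for $|u|\le\beta i$. For
$|u|>b_0h$ we have $\psi_{h,b_0}(u)\ge b_0^2h/2\ge\log N$. As $|U_h|\le1$, the
assertion $\mathsf A(h,b_0)$ holds.

Choose an integer $i_0=i_0(\eta)\ge2$ such that
\[
2560\,i\,e^{-i^{1/3}/2}\le1\ \text{ for all }i\ge i_0,
\qquad i_0^{-1/3}\sum_{p\ge0}(2/3)^{p/3}\le\eta .
\]
Let $2i_0\le k\le h$, $i=\lceil k/2\rceil$ and $\beta'=\beta+i^{-1/3}\le3$. We
claim that $\mathsf A(k,\beta)$ implies $\mathsf A(i,\beta')$.

Restrict the maximum defining $\psi_{k,\beta}$ to the $2k+1$ points
$\lambda_p=\beta p/k$, $|p|\le k$. This loses nothing when $|u|\ge\beta k$, and
at most $\beta^2/(8k)<\log4$ otherwise. Therefore
\[
e^{\psi_{k,\beta}(u)}\le4\sum_{|p|\le k}e^{\lambda_pu-\lambda_p^2k/2}.
\]
The operator $P_{k-i}$ maps the $p$th term to
$e^{\lambda_pu-\lambda_p^2i/2}\le e^{\psi_{i,\beta}(u)}$. Since
$U_i=P_{k-i}U_k$ and $k\le2i$, we obtain
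\[
|U_i(u)|\le\frac BN(4k)^7\cdot4(2k+1)\,e^{\psi_{i,\beta}(u)}
\le2560\,i\cdot\frac BN(4i)^7e^{\psi_{i,\beta}(u)} .
\]
We only need to consider $|u|>\beta'i$. There,
\[
\psi_{i,\beta'}(u)-\psi_{i,\beta}(u)
=(\beta'-\beta)\Big(|u|-\frac{(\beta+\beta')i}2\Big)
\ge\frac{(\beta'-\beta)^2i}2=\frac{i^{1/3}}2 .
\]
The claim follows from the first condition on $i_0$.

Start from $\mathsf A(h,b_0)$ and apply the claim until the index is below
$2i_0$. Each new index is at least $i_0$ and at most $2/3$ of the previous one.
By the second condition on $i_0$, the total increase in $\beta$ is at most
$\eta$, so $\beta\le b$ throughout. We end with an index $k<2i_0$ for which
$|U_k(u)|\le(B/N)(8i_0)^7e^{b|u|}$. The lemma follows from $U_1=P_{k-1}U_k$ and
\begin{equation}\label{eq:exp}
(P_te^{b|\cdot|})(u)\le2e^{b|u|+b^2t/2}.
\end{equation}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}}

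In each part, the parameters chosen below satisfy \eqref{eq:good} and, for
large $n$, $q_0<q<q+v<e^{-2\alpha s}$ (with $s=0$ in parts 2 and 3). By
\eqref{eq:cover}, the two error terms in Lemma~\ref{lem:coupling} add up to at
most
\begin{equation}\label{eq:error}
o(1)+\frac1D+\E\big[1_{\mathcal C}\min(1,\|G_y\|_*)\big].
\end{equation}
For parts 1 and 2 we show that the last term tends to $0$ for each fixed large
$D$. This is enough, because neither $q$ nor the class of trees depends on $D$.

\begin{proof}[Part 1]
Choose $\kappa'\in(\kappa,1)$ with $q<(1-\kappa')e^{-2\alpha s}$. Then choose
$v$ with $q+v<e^{-2\alpha s}$ and $v/(q+v)>\kappa'$. Finally choose $\eta$ and
$\vartheta$ so that $v'=(1-\eta)v$ satisfies
\[
\kappa'<\vartheta<\frac{v'}{q+v'} .
\]
Take $N=n$ and $g=n^{\kappa'}$. Note that $h\Delta\to v'$.

Apply \eqref{eq:F} and \eqref{eq:envelope} with $i=h$, and use
$\min(1,x)\le x^\vartheta$. For fixed $y$, let
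$X\sim\normal(y,\,q-q_0+h\Delta)$. On $\mathcal C$ we get
\[
|F(y)|\le C\,n^{-\vartheta}(\log n)^7\,
\E\Big[(1+|X|)^7\exp\Big(\frac{\vartheta X^2}{2h\Delta}\Big)\Big],
\]
with $C$ independent of $n$, $y$ and $f$. We have
$\vartheta\,\var[X]/(h\Delta)\to\vartheta(q+v')/v'<1$. So the expectation is
bounded for large $n$, uniformly for $y$ in a bounded set. By
Lemma~\ref{lem:duality},
$\|G_y\|_*=O(n^{\kappa'-\vartheta}(\log n)^7)=o(1)$ on $\mathcal C$, uniformly
for such $y$. Since $\var[y]\le1$, the last term of \eqref{eq:error} tends to
$0$.
\end{proof}

\begin{proof}[Part 2]
Take $N=n$, $g=2m$, $q=a\ell/\log n$ and $v=1-\eta$. Since $b\to\sqrt2$ as
$\eta\to0$, we may choose $\eta$ so that
\[
a'=\frac{ab^2}{2(1-\eta)}<1 .
\]
We have $\tau\le qJ/v=(1+o(1))\,a\ell/(1-\eta)$, so
$b^2\tau/2\le(a'+o(1))\ell$. By \eqref{eq:F} with $i=1$,
Lemma~\ref{lem:bootstrap} and \eqref{eq:exp}, on $\mathcal C$,
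\[
|F(y)|+|F(0)|\le\frac Cn\exp\Big(\frac{b|y|}{\sqrt\Delta}+\frac{b^2\tau}2\Big).
\]
Write $y/\sqrt\Delta=\sqrt\tau\,Z$. Since $g/n=2e^{-\ell}$,
Lemma~\ref{lem:duality} gives, on $\mathcal C$,
\[
\|G_y\|_*\le2C\exp\Big(-(1-a'-o(1))\,\ell+O(\sqrt\ell\,)\,|Z|\Big).
\]
The right side tends to $0$ in probability, because $\ell\to\infty$.
\end{proof}

\begin{proof}[Part 3]
Take $N=\epsilon n$, $g=(1-\epsilon/2)n$, $v=1/2$ and $\eta=1/4$. Let
$D=\lceil\max(D_0,e^4)\rceil$, so that $1/D<1/50$. Let $q=\delta\Delta$ for a
constant $\delta\in(0,1)$ to be chosen. Then $\tau\le\delta$. By
Lemma~\ref{lem:bootstrap}, on $\mathcal C$,
\[
|(P_{\tau+1}U_1)'(x)|\le\E\big[|Z|\,|U_1(x+\sqrt{\tau+1}\,Z)|\big]
\le\frac{C}{N}e^{b|x|}
\]
with $C$ universal. Write again $y/\sqrt\Delta=\sqrt\tau\,Z$. By
Lemma~\ref{lem:duality}, \eqref{eq:F} and the mean value theorem,
\[
\|G_y\|_*\le C\epsilon^{-1}\sqrt\delta\,|Z|\,e^{b|Z|}\quad\text{on }\mathcal C .
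\]
Choose $\delta=\delta(\epsilon)$ so that the right side has mean at most
$1/50$. Then \eqref{eq:error} is at most $0.04+o(1)$. Apply
Lemma~\ref{lem:coupling} with $\loss(x)=1_{\{x\ge1\}}$, for which
$\E\,\loss(|Z|)>0.31$. Since $q\sim\delta/(2\log n)$, the statement holds with
$c=\sqrt\delta/2$.
\end{proof}

\subsection{Lower bounds in Theorems \ref{thm:consistency}--\ref{thm:growth}}

\begin{proof}[Proof of $3\Rightarrow1$ in Theorem~\ref{thm:consistency}]
If statement 1 fails, there are $s>0$, $\kappa<1$ and a subsequence along which
$m_k=\nu_{\tree_k}(s)\le n_k^\kappa$. A tree in $\mathcal S(n_k,m_k,T_k,s)$ has
$n_k$ lineages at all ages up to $s$, and more than $m_k$ at all ages in
$(s,T_k)$. Since $\nu_{\tree_k}$ is nonincreasing, this tree belongs to
$\mathcal D_k$. By part 1 of Proposition~\ref{prop:hide}, the classes
$\mathcal D_k$ hide a fixed variance $q>0$ along the subsequence. The loss
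$1_{\{x\ge1\}}$ shows that statement 3 fails.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
Take $T=\alpha^{-1}\log n$, so that $q_0=n^{-2}$. On a tree in
$\mathcal S(n,m,T,0)$ we have $m+1\le n$, and the average of the leaves
attached to the root has variance at most
\[
\frac1{n^2}+\frac1{m+1}<\frac1m .
\]
The MLE has minimal variance among linear unbiased estimators, so $\neff>m$.
Thus $\mathcal S(n,m,T,0)\subset\mathcal T(n,m)$.

For part 1, pass to a subsequence along which $\log m/\log n\to\kappa$. If
$\kappa<1$, use part 1 of Proposition~\ref{prop:hide} with $s=0$ and let
$q\uparrow1-\kappa$. If $\kappa=1$, use its part 2 and let $a\uparrow1$. The
lower bounds in part 2 of the theorem follow from part 3 of the proposition.

Finally, resolve the multifurcations of a tree in $\mathcal S(n,m,T,0)$ by
arbitrarily short edges, keeping it ultrametric. This preserves the strict
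inequality $\neff>m$. It changes the law of $\mathbf Y$ arbitrarily little in
total variation, uniformly in $\mu$. All our lower bounds were derived from
bounded losses, so they also hold for binary trees.
\end{proof}

\begin{proof}[Proof of parts 2 and 3 of Theorem~\ref{thm:growth}]
Take $T=\Lambda^{-1}\log n$, so that $q_0=n^{-2\alpha/\Lambda}=o(1/\log n)$.
Any choice of one tree from $\mathcal S(n,m,T,0)$ for each large $n$ is a tree
sequence with $\gr=\Lambda$. A cutset $\pi$ of such a tree either contains the
root or contains distinct points on at least $m$ edges leaving it. Hence
\begin{equation}\label{eq:cut}
\sum_{x\in\pi}e^{-\lambda|x|}\ge\min\big(1,\,mn^{-\lambda/\Lambda}\big).
\end{equation}

For part 2, the case $\Lambda'=\Lambda$ is trivial, as star trees show.
Otherwise take $m=n^{\Lambda'/\Lambda}$, so that $\br\ge\Lambda'$ by
\eqref{eq:cut}. By part 1 of Proposition~\ref{prop:hide}, the worst-case mean
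squared error of $\hat\mu_n$ over $\mathcal S(n,m,T,0)$ is at least
$1-\Lambda'/\Lambda-o(1)$. For each large $n$, choose a tree on which this
lower bound is reached up to $o(1)$.

For part 3, take $\ell=3\delta_n\log n+\sqrt{\log n}$ and $m=ne^{-\ell}$. Then
$m=n^{1-o(1)}$, so $\br=\Lambda$ by \eqref{eq:cut}. By part 2 of
Proposition~\ref{prop:hide} with $a=1/2$, the worst-case mean squared error is
at least $(1-o(1))\,\ell/(2\log n)$. This exceeds $\delta_n$ for large $n$, and
we choose a tree on which the error exceeds $\delta_n$.
\end{proof}

\end{document}
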